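# Compressive Identification of Stable Sparse ARX Systems from Polylogarithmically Many Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sparse difference equation with delays up to $n$ has few parameters. Yet each of its regression equations contains $n$ past outputs, and the guarantees for $\ell_1$ estimation deteriorate polynomially with the conditioning of the spectrum. This paper shows that both costs can be avoided by compressing the data record linearly. Consider a stable ARX system with $p$ channels, $\tau$ nonzero coefficients, white Gaussian input and independent white Gaussian noise channels, in which every nonzero coefficient is at least a fraction $\beta$ of the scale of its channel. With probability $0.9$, its exact structure and its coefficients to accuracy $\varepsilon$ are recovered from $\mathrm{poly}(p,\tau,1/\beta,1/\varepsilon,\log\kappa n)$ Fourier coefficients of one record, where $\kappa$ is a known bound on the conditioning. The number of arithmetic operations obeys a bound of the same form. Neither incoherence nor coprimeness is needed. For one input and one output, $\varepsilon^{-2}\,\mathrm{polylog}(\kappa n/\varepsilon)$ Fourier coefficients estimate every parameter without any sparsity assumption, which is optimal up to logarithms. The record length is $n$ times a polynomial in the same quantities, so the savings are in stored data and decoding time.**

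***Index Terms*— Compressive Sensing; System Identification; ARX Models; Spectral Factorization.**

## I. Introduction

Long delays and echoes lead to *Auto Regressive with eXogenous input* (ARX) models of high order $n$ with only $\tau\ll n$ nonzero coefficients. Choosing the model structure then means locating these coefficients. Tóth, Sanandaji, Poolla and Vincent [1] proposed to treat this task by *Compressive Sensing* (CS), under the name *Compressive System Identification* (CSI); see also [2]. Their goal was a tractable method that finds the structure from far fewer data than there are candidate parameters, including for *Multiple-Input Multiple-Output* (MIMO) systems.

They also named the main obstacle: the sensing matrix consists of past outputs, so it is generated by the unknown system. Their answer was to verify the exact recovery condition of [3] under white input. However, that condition can fail for a first-order system (Sec. V). Later guarantees for $\ell_1$ estimation depend polynomially on the condition number of the spectrum [4], [5], or assume incoherence [6]. The condition number of the joint input-output spectrum grows when poles approach the unit circle, and also when the noise becomes weak.

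A second obstacle is that a small number of equations is not a small amount of data. A single regressor already holds $n$ outputs.

In this paper, the estimator receives only $m$ Fourier coefficients of the input-output record, at frequencies chosen before the experiment. The input is white and Gaussian, as in [1], and so is the noise. We prove two results.

1) The exact structure of a stable sparse MIMO ARX system can be found with $m$ and the decoding time both polylogarithmic in the order and in the conditioning. The dependence on the number of channels, the sparsity and the inverse relative size of the smallest coefficient is polynomial (Theorem 1).

2) For a stable *Single-Input Single-Output* (SISO) system, sparse or not, all coefficients can be estimated at the rate $m^{-1/2}$ up to logarithms. No nonadaptive linear measurements give a better rate (Theorem 2 and Proposition 1).

The main step is a sparse matrix spectral factorization in sublinear time. If the lags are known to within $h$ samples, then the model has few effective parameters on a frequency band of width $1/h$. We show that a small least-squares problem determines the spectral factor on that band, up to a constant unitary matrix. This local factor locates the lags more precisely, and the process repeats. Resonances that the sampled frequencies miss cost only the logarithm of their height.

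Sec. II describes the measurements, and Sec. III states the results and constructs the MIMO estimator. Earlier methods are compared in Sec. IV, and two examples follow in Sec. V. The proofs are in the Appendix.

## II. Compressive sensing of a data record

For a record $v(0),\dots,v(T-1)\in\mathbb R^p$, the measurement at frequency $x$ is

$$V(x)=T^{-1/2}\sum_{t=0}^{T-1}v(t)e^{\mathrm itx}\in\mathbb C^p. \tag{1}$$

A set of $m$ such measurements can be accumulated in one pass, with memory $O(mp)$.

We write $z$ for the backward shift $q^{-1}$. When a function of $z$ is evaluated at a frequency $x$, the point $z=e^{\mathrm ix}$ is meant. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a scalar polynomial, $\|A\|_2$ is the Euclidean norm of its coefficients. The letters $C,c$ denote positive absolute constants.

Frequencies are taken in blocks. The *block at position* $x$ consists of $x_l=x+2\pi l/T$ for $0\le l\le J$. For a set of lags $M\subset\{0,\dots,n\}$, let $Z_z$ be the block column $(z^kI_p)_{k\in M}$. A matrix polynomial with lags in $M$ is identified with its block row of coefficients $P$, so that $P(z)=PZ_z$. Each block gives one regressor

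$$\varphi=\sum_{l=0}^Jc_l\,Z_{x_l}V(x_l),\qquad c_l=(-1)^l\binom Jl\binom{2J}J^{-1/2}. \tag{2}$$

The weights satisfy $\sum c_l^2=1$ and annihilate polynomials in $l$ of degree below $J$. This suppresses transients. The vector $\varphi$ may be very long, but it is never formed.

## III. Compressive system identification

### A. The ARX setting

The data-generating system is

$$A(q^{-1})y(t)=B(q^{-1})u(t)+e(t),\qquad t\ge0, \tag{3}$$

where $A,B$ are real matrix polynomials of degree at most $n$ and $A_0=I$. Its parameters are $\theta_k=[\,A_k\ \ {-B_k}\,]$. Let $v=(y^\top,u^\top)^\top\in\mathbb R^p$.

**A1.** For $t\ge0$, the sequences $u(t)\sim\mathcal N(0,I)$ and $e(t)\sim\mathcal N(0,\Sigma)$ are white and independent. The matrix $\Sigma=\mathrm{diag}(\sigma_i^2)\succ0$ is unknown.

Under A1, the sequence $\eta=W(q^{-1})v$ is standard white Gaussian noise, where

$$W(z)=\sum_{k=0}^nW_kz^k=\begin{bmatrix}\Sigma^{-1/2}A(z)&-\Sigma^{-1/2}B(z)\\0&I\end{bmatrix}. \tag{4}$$

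**A2.** The system is stable, and a number $\kappa\ge2$ is known such that $\|W(z)\|\le\kappa$ and $\|W(z)^{-1}\|\le\kappa$ for $|z|\le1$. The unknown initial values satisfy $\mathbb E\|v(t)\|^2\le p\kappa^2$ for $-n\le t<0$.

Every stable system, started at rest or in stationarity, satisfies A2 for some $\kappa$. Light damping and weak noise make $\kappa$ large, but only $\log\kappa$ will matter.

Define the scale $w_j$ of channel $j$ by $w_j^2=\sum_{k,i}(W_k)_{ij}^2$.

**A3.** At most $\tau$ entries $\theta_{k,ij}$ are nonzero, and each of them satisfies $|\theta_{k,ij}|\ge\beta\sigma_iw_j$. The diagonal entries of $A_0$ are included.

In the SISO case, A3 requires $|a_k|\ge\beta\|A\|_2$ and $|b_k|\ge\beta(\|B\|_2^2+\sigma^2)^{1/2}$ for the nonzero coefficients. It does not become harder to satisfy as $\sigma\to0$, and it places no restriction on the lags.

### B. Recovery results

*Theorem 1 (MIMO structure recovery):* Given $p,n,\tau,\beta,\kappa$ and $\varepsilon\in(0,1)$, there are a record length $T$, a random choice of $m$ frequencies and an estimator based on the $m$ measurements (1) with the following properties.

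- The frequencies are independent of the system and of the data.
- The numbers $m$ and $T/n$, and the number of arithmetic operations of the estimator, are bounded by a fixed polynomial in $p$, $\tau$, $1/\beta$, $1/\varepsilon$ and $\log(\kappa n)$.
- For each system satisfying A1–A3, with probability at least $0.9$,

$$\mathrm{supp}\,\hat\theta=\mathrm{supp}\,\theta,\qquad|\hat\theta_{k,ij}-\theta_{k,ij}|\le\varepsilon\sigma_iw_j\quad\text{for all }k,i,j.$$

Operations are counted in exact arithmetic, with elementary functions and random draws at unit cost. Accumulating the sums (1) belongs to the acquisition and is not counted. The polynomial given by the proof has a large degree, which has not been optimized. For SISO systems, a different estimator achieves a nearly optimal $m$.

*Theorem 2 (SISO recovery):* Given $n,\kappa$ and $\varepsilon\in(0,1)$, there are a random choice of

$$m\le C\varepsilon^{-2}\log^C(2\kappa n/\varepsilon)$$

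frequencies, independent of the system and the data, a record length $T=nm^{O(1)}$, and an estimator using $nm\log^{O(1)}(2\kappa n/\varepsilon)$ operations, such that the following holds. For each SISO system satisfying A1 and A2, with probability at least $0.9$,

$$\max_k|\hat a_k-a_k|\le\varepsilon\|A\|_2,\qquad\max_k|\hat b_k-b_k|\le\varepsilon\big(\|B\|_2^2+\sigma^2\big)^{1/2}. \tag{5}$$

This gives a guarantee of the usual CS form. Suppose that a vector is known within $\delta$ in each entry and that the $\tau$ largest estimates are kept. The kept entries contribute an error of at most $\delta\sqrt\tau$. Each wrongly discarded entry exceeds a wrongly kept one in magnitude by at most $2\delta$. Applying Theorem 2 with accuracy $\varepsilon/(3\sqrt\tau)$ therefore yields

$$\|\hat A-A\|_2\le\min_{A'\ \tau\text{-sparse}}\|A'-A\|_2+\varepsilon\|A\|_2$$

from $\tau\varepsilon^{-2}\mathrm{polylog}(\kappa n/\varepsilon)$ measurements. The analogous bound holds for $B$.

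*Proposition 1 (Optimal rate):* Let $\varepsilon\le1/12$. Suppose that an estimator uses $m$ real linear functionals of a record of any length, chosen independently of the data. If it achieves (5) with probability $0.9$ for all SISO systems satisfying A1 and A2, then $m\ge c\varepsilon^{-2}$.

### C. Local spectral factorization

Fix a center $\omega$ and a bandwidth $s\in(0,1]$, and put $z_0=(1-s)e^{\mathrm i\omega}$. The harmonic measure of $z_0$ is

$$d\nu(x)=\frac{1-|z_0|^2}{|e^{\mathrm ix}-z_0|^2}\,\frac{dx}{2\pi}.$$

It is concentrated within distance $O(s)$ of $\omega$, and $\int f\,d\nu=f(z_0)$ for every bounded analytic $f$ on the disc.

Let $M$ contain $0$. Draw $N$ block positions independently from $\nu$, form the regressors (2), and solve

$$\underset{P}{\text{minimize}}\quad\sum_{i=1}^N\|P\varphi_i\|^2+\kappa^{-2}\|P\|_F^2\qquad\text{s.t.}\quad P(z_0)=I \tag{6}$$

over complex $p\times p$ polynomials with lags in $M$. Define

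$$S=\sum_i\varphi_i\varphi_i^*+\kappa^{-2}I,\qquad\Gamma(z,z')=Z_z^*S^{-1}Z_{z'}.$$

The solution of (6) is $\hat P=\Gamma(z_0,z_0)^{-1}Z_{z_0}^*S^{-1}$. The quantity that we use is

$$\hat K(z,z')=N\,\Gamma(z,z_0)\,\Gamma(z_0,z_0)^{-1}\,\Gamma(z_0,z'). \tag{7}$$

Lemma 3 in the Appendix shows that $\hat K(x,x')$ approximates $W(x)^*W(x')$ at most points of the band. This requires that $M$ contain the true lags and consist of few intervals of length $O(1/s)$. For $x\ne x'$, the product carries phase information that the spectrum at these two frequencies does not determine.

### D. The estimator

Increase $n$, by a factor of at most two, so that $n+1$ is a power of two. A *cell* of length $h$ is a set $\{k_0,\dots,k_0+h-1\}$ in which $h$ divides $k_0$. Draw one threshold $\vartheta$ uniformly from $[\beta^2/4,3\beta^2/4]$. Initially the single cell $\{0,\dots,n\}$ is retained. Below, $\langle\cdot\rangle$ denotes an average over $N'$ independent trials.

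1) For $h=(n+1)/2,\dots,2,1$, set $s=1/h$ and let $M$ be the union of the retained cells of length $2h$. Each trial draws a uniform $\omega$ and computes (7). It also draws $x$ uniformly from $[\omega-s,\omega+s]$, and $\Delta$ as the sum of two independent uniform variables on $[-s/2,s/2]$. For each half of a retained cell, with left end $k_0$, compute
$$\hat\mu_j(k_0)=\frac{\mathrm{Re}\langle\hat K(x,x+\Delta)_{jj}\,e^{-\mathrm ik_0\Delta}\rangle}{\langle\hat K(x,x)_{jj}\rangle}.$$
Retain this half if $k_0=0$ or $\max_j\hat\mu_j(k_0)>\vartheta$.

2) Let $M$ be the set of remaining lags. Run trials with $s=1$, so that $z_0=0$, and with $x$ uniform on the circle. For $k\in M$, compute
$$\Omega_k=\mathrm{Re}\langle\hat K(z_0,x)e^{-\mathrm ikx}\rangle,\qquad\hat w_j^2=\langle\hat K(x,x)_{jj}\rangle.$$

3) For each output $i$, set $\hat\theta_{k,ij}=\Omega_{k,ij}/\Omega_{0,ii}$ if $k\in M$ and $|\Omega_{k,ij}|>\frac\beta2\hat w_j\,\Omega_{0,ii}^{1/2}$. All other entries are zero.

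The sets $M$ depend on the data, but the block positions do not depend on $M$. All frequencies can therefore be drawn in advance.

## IV. Comparison to other estimators

### A. Sparse regression

The LASSO bounds of [4], [5] need few equations when the spectrum is well conditioned, and [6] proves support recovery under incoherence. Least squares over all supports is analyzed in [7], but it requires a combinatorial search. Ill-conditioned Gaussian designs can defeat the LASSO even after preconditioning [8].

All these methods read complete regressors, so they use at least $n$ numbers and $n$ operations. Theorem 1 reduces both counts to powers of $\log n$. It also replaces the polynomial dependence on the conditioning in [4], [5] by a polylogarithmic one. In exchange, it needs a longer record, and its cost is polynomial in the number of channels.

### B. Compressed measurements

Autoregressive parameters are estimated from compressed measurements in [12], and vector autoregressions from random projections of the observations in [13]. We know of no earlier guarantee for all stable sparse ARX models in which the total number of measurements is polylogarithmic in the order.

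Sparse Fourier algorithms [9]–[11] achieve such counts when the values of a sparse polynomial can be queried. Step 1 follows the search by halving of [9], [10]. Here, however, the values of $W$ are not observed. The transfer function $A^{-1}B$ is not sparse, and it does not determine $A$ and $B$ when they have a common factor.

### C. Spectral factorization

Classical factorization methods [15] take time at least linear in $n$. The minimum-phase retrieval method of [14] uses Kolmogorov's formula and at least order $n$ magnitudes. Theorem 2 evaluates that formula by random sampling. The argument is scalar, which is why Theorem 1 needs a different construction.

Several ingredients are borrowed. Problem (6) is a regularized Capon filter [16], steered here to an interior point and sampled from its harmonic measure. Its population version is the matrix Szegő extremal problem [17]. The transient identity and the local polynomial fit come from frequency-domain identification [18]. The leave-one-out argument is in the spirit of [19], and the series estimator of an exponential is from [20]. The new steps are the finite-sample local factorization of Lemma 3 and its use to refine the lag set on which it depends.

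## V. Examples

*Failure of the recovery condition.* Take $A=1-z/2$ and $B=1-z/3$, with model orders of at least two. The true regressors are $y(t-1)$, $u(t)$ and $u(t-1)$. Let $\varsigma$ be the standard deviation of $y$. Normalize all regressors to unit variance, and let $\xi_y,\xi_u$ be the population coefficients for regressing $y(t-2)$ and $u(t-2)$ on the true regressors. The system equation at time $t-1$ reads

$$\tfrac12y(t-2)-\tfrac13u(t-2)=y(t-1)-u(t-1)-e(t-1).$$

At $\sigma=0$, the true regressors remain linearly independent, because $y(t-1)$ contains the term $u(t-2)/6$. Hence $\frac\varsigma2\xi_y-\frac13\xi_u=(\varsigma,0,-1)^\top$, and

$$\max(\|\xi_y\|_{\ell_1},\|\xi_u\|_{\ell_1})\ge\frac{\varsigma+1}{\varsigma/2+1/3}>2.$$

By continuity, the maximum exceeds $2$ for all small $\sigma>0$. The exact recovery condition requires it to be below $1$. Thus [1, Th. 2] does not hold as stated: the empirical regression coefficients converge to these nonzero limits. Theorems 1 and 2 both apply to this system.

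*A hidden, lightly damped echo.* Let $n\ge2$, $\rho=1-n^{-10}$ and $\sigma=n^{-10}$. Take

$$A=(1-\rho z^{k_1})(1-\rho z^{k_2}),\qquad B=z^{k_3}(1-\rho z^{k_1}),$$

with distinct positive $k_1,k_2$ and degrees at most $n$. The condition number of the spectrum is a large power of $n$, and $k_1$ is absent from the transfer function. Assumptions A2 and A3 hold with $\kappa=7n^{10}$, $\tau=6$ and $\beta=1/3$. Theorem 1 recovers the structure from $\log^{O(1)}n$ Fourier coefficients in $\log^{O(1)}n$ operations. For large $n$, the record is far shorter than the settling time.

## VI. Conclusions

Under white Gaussian excitation and noise, a stable sparse ARX model with non-negligible coefficients can be identified from a linear summary of polylogarithmic size, in polylogarithmic time. Coherent regressors and pole-zero cancellations are no obstruction. Damping and noise level enter through $\log\kappa$. For SISO systems, the number of measurements needed for entrywise accuracy is determined up to logarithms. It remains open to obtain a nearly optimal count for MIMO systems, to remove the lower bound on the coefficients in that case, and to shorten the record to $O(n)$.

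## VII. Appendix

### A. Reduction to independent measurements

*Lemma 1:* Assume A1 and A2. Let $m$ frequencies be grouped in blocks whose positions are independent of the signals. Suppose that each position is uniform, and that the sum and the difference of any two positions have density at most $K\ge1$ with respect to the uniform law. Let $R\ge pn$ and $T\ge16\pi JR$.

Then there are independent standard circular complex Gaussian vectors $E^\circ(x_l)$, one per frequency and independent of all design variables, with the following property. Outside an event of probability

$$0.01+Cm\Big(pn\log(2R)/R+\sqrt{pK/T}\Big), \tag{8}$$

every block, at position $x$, satisfies:

(a) $\|V(x_l)\|\le(\kappa T)^C$, and $V(x_l)=W(x_l)^{-1}E^\circ(x_l)+f(x_l)$ for a function $f$ that depends on the block.

(b) For $d\ge1$ and $0\le k\le n$, the sequences $e^{\mathrm ikx_l}f(x_l)$ and $W(x_l)^{-1}$ are within $(\kappa T)^{Cp}2^{-d}$ of polynomials in $l$ of degree below $d$.

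(c) $|\det W(z)/\det W(x)-1|\le2R|z-e^{\mathrm ix}|$ whenever $|z-e^{\mathrm ix}|\le1/(2R)$.

*Proof:* Let $E$ be the transform (1) of $\eta$. Multiplying the finite sums gives

$$W(x)V(x)=E(x)+D_0(x)+e^{\mathrm iTx}D_1(x).$$

The polynomials $D_0,D_1$ have degree below $n$ and collect the terms at the two ends of the record. Their coefficient norms are at most $\kappa\|v\|_{\ell_2[-n,T)}$. By causality and A2,

$$\|v\|_{\ell_2[0,T)}\le\kappa\big(\|\eta\|_{\ell_2[0,T)}+\kappa\|v\|_{\ell_2[-n,0)}\big).$$

Thus $\|v\|_{\ell_2[-n,T)}\le(\kappa T)^C$ with probability $0.99$, which also bounds $V$. The factor $e^{\mathrm iTx_l}=e^{\mathrm iTx}$ is constant on a block. Put $f(z)=W(z)^{-1}(D_0(z)+e^{\mathrm iTx}D_1(z))$.

Let $\mathcal D(x)=T^{-1}\sum_{t=0}^{T-1}e^{\mathrm itx}$. In each channel, $E(x)$ and $E(x')$ have covariance $\mathcal D(x-x')$ and pseudo-covariance $\mathcal D(x+x')$. The covariance vanishes between distinct frequencies of one block, and $|\mathcal D|^2$ has mean $1/T$ on the circle. Given the design, let $\Xi$ be the covariance matrix of the real and imaginary parts of all $\sqrt2E(x_l)$. Then $\mathbb E\|\Xi-I\|_F^2\le Cpm^2K/T$. The total variation distance between $\mathcal N(0,\Xi)$ and $\mathcal N(0,I)$ is at most $2\|\Xi-I\|_F$. This follows from Pinsker's inequality if that norm is at most $1/2$, and is trivial otherwise. A maximal coupling, conditional on the design, gives (a).

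Let $\zeta$ range over the at most $pn$ zeros of $\det W$. For uniform $x$, we have $\mathbb E\min(R,|e^{\mathrm ix}-\zeta|^{-1})\le C\log(2R)$. Hence $\sum_\zeta|e^{\mathrm ix}-\zeta|^{-1}\le R$ at all positions, except with probability $Cmpn\log(2R)/R$. For $|z-e^{\mathrm ix}|\le1/(2R)$, the product

$$\frac{\det W(z)}{\det W(x)}=\prod_\zeta\Big(1+\frac{z-e^{\mathrm ix}}{e^{\mathrm ix}-\zeta}\Big)$$

then satisfies (c) and has modulus at least $1/2$.

Now take $z=e^{\mathrm i\xi}$ with $\xi$ complex and $|\xi-x|\le1/(4R)$. The maximum principle gives $\|W(z)\|\le\kappa\max(1,|z|)^n\le2\kappa$. Also $|\det W(z)|\ge\kappa^{-p}/2$, so $\|W(z)^{-1}\|\le(2\kappa)^{2p}$. Both functions in (b) are therefore analytic in $\xi$ and bounded by $(\kappa T)^{Cp}$ on this disc. The block lies in the concentric disc of half the radius, so Taylor expansion proves (b). ∎

### B. Analysis of the local problem

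An analytic matrix function with $F(z_0)=I$ satisfies $\int\|F\|_F^2\,d\nu\ge p$, with equality only for $F=I$. The next lemma shows that this remains approximately true when a small part of the circle is not controlled.

*Lemma 2:* Let $F$ be a $p\times p$ matrix function, analytic near the closed disc, with $F(z_0)=I$. Suppose that $\|F\|_F^2\le H$ on the circle, where $H\ge e$. Let $\alpha$ be measurable with $0\le\alpha\le1$, and put $\delta=\int(1-\alpha)\,d\nu$. Then

$$\frac18\int\min(1,\|F-I\|_F^2)\,d\nu\le\int\alpha\|F\|_F^2\,d\nu-p+3p\,\delta\log H.$$

*Proof:* Let $g$ be the scalar outer function with $|g|^2=\alpha+(1-\alpha)/H$ on the circle and $g(z_0)>0$. By concavity, $\log|g|^2\ge-(1-\alpha)\log H$. Since $\log g(z_0)=\int\log|g|\,d\nu$, we get $1-g(z_0)\le\frac12\delta\log H$. The mean value property gives

$$\int|1-g|^2d\nu\le2(1-g(z_0))\le\delta\log H,$$

$$\int\|gF-I\|_F^2\,d\nu=\int|g|^2\|F\|_F^2\,d\nu-2pg(z_0)+p\le\int\alpha\|F\|_F^2\,d\nu-p+\delta+p\delta\log H.$$

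It remains to integrate the pointwise bound

$$\min(1,\|F-I\|_F^2)\le8\big(\|gF-I\|_F^2+p|1-g|^2\big).$$

If $|g|\ge1/2$, this bound follows from $g(F-I)=(gF-I)+(1-g)I$. Otherwise its right side exceeds one. ∎

The *ideal* regressors are obtained from (2) by replacing $V(x_l)$ with $W(x_l)^{-1}E^\circ(x_l)$. Given $\omega$, they are independent and identically distributed. Solve (6) with them, and define

$$Q=W(z_0)\hat P,\qquad F(z)=Q(z)W(z)^{-1},\qquad X=QSQ^*/N.$$

Then $F(z_0)=I$. Since $\hat PS\hat P^*=\Gamma(z_0,z_0)^{-1}$, the ideal version of (7) is

$$\hat K(z,z')=W(z)^*F(z)^*X^{-1}F(z')W(z'). \tag{9}$$

*Lemma 3 (Local factorization):* Let $M$ contain all lags of $W$, be a union of at most $\Lambda$ intervals, and satisfy $s|M|\le\Lambda$. Let $N\ge10$, $J\ge C\log(\kappa npN)$ and $J/(sT)\le1/N$. Put $\gamma=pJ\Lambda/\sqrt N$. Then, for every $\omega$,

$$\mathbb E\int\min(1,\|F-I\|_F^2)\,d\nu+\mathbb E\|X-I\|_F\le CpJ\gamma^{1/4}.$$

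*Proof:* *Step 1: comparison with the true factor.* Every feasible $P$ satisfies $(P-\hat P)S\hat P^*=0$, so $\hat PS\hat P^*\preceq PSP^*$. The polynomial $W(z_0)^{-1}W$ is feasible. Therefore

$$QSQ^*\preceq WSW^*=\sum_{i=1}^Ng_ig_i^*+\kappa^{-2}\sum_kW_kW_k^\top. \tag{10}$$

Here the $g_i=W\varphi_i$ are independent standard complex Gaussian vectors, and the last term is $\preceq I$. In particular, $\mathbb E\|Q\|_F^2\le\kappa^2p(N+1)$. Thus $H=e+\max_{|z|=1}\|F(z)\|_F^2$ satisfies

$$\mathbb EH\le e+(n+1)\kappa^4p(N+1).$$

Since $\log^2$ is concave on $[e,\infty)$, it follows that $\mathbb E\log^2H\le CJ^2$.

*Step 2: one more block.* Let $\varphi$ be a further independent ideal regressor. Let $S'=S+\varphi\varphi^*$ and $Q'$ correspond to all $N+1$ regressors. Exchangeability and (10) give

$$\mathbb E\|Q'\varphi\|^2\le p(1+1/N). \tag{11}$$

Let the columns of $\Pi$ be a basis of $\ker Z_{z_0}^*$. The constraint implies $Q'=Q+Y\Pi^*$ for some $Y$. Optimality implies $QS\Pi=Q'S'\Pi=0$. Solving for $Y$ gives

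$$Q'\varphi=(1-\lambda)Q\varphi,\qquad\lambda=\varphi^*\Pi(\Pi^*S'\Pi)^{-1}\Pi^*\varphi, \tag{12}$$

where $0\le\lambda\le\varphi^*S'^{-1}\varphi\le1$.

*Step 3: the leverage $\lambda$ is small.* Let $\Psi$ have the $N+1$ regressors as columns. The sum $\sum_i\varphi_i^*S'^{-1}\varphi_i$ equals $\sum\varsigma^2/(\varsigma^2+\kappa^{-2})$, taken over the singular values $\varsigma$ of $\Psi$. For every matrix $\Psi_1$, it is therefore at most

$$\mathrm{rank}\,\Psi_1+\kappa^2\|\Psi-\Psi_1\|_F^2.$$

A block position is farther than $s\sqrt N$ from $\omega$ with probability at most $C/\sqrt N$. Copy such columns into $\Psi_1$ unchanged. In the other blocks, all frequencies are within $2s\sqrt N$ of $\omega$.

Cut $M$ into at most $3\Lambda\sqrt N$ intervals of diameter at most $1/(2s\sqrt N)$. On an interval with left end $k_0$, write

$$e^{\mathrm ikx_l}=e^{\mathrm ik\omega}\,e^{\mathrm ik_0(x_l-\omega)}\,e^{\mathrm i(k-k_0)(x_l-\omega)}.$$

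Replace the last factor by its Taylor polynomial of degree below $J$, with error at most $1/J!$. The resulting columns of $\Psi_1$ lie in a fixed space of dimension at most $3pJ\Lambda\sqrt N$. Moreover,

$$\kappa^2\,\mathbb E\|\Psi-\Psi_1\|_F^2\le(N+1)(n+1)p\kappa^4/(J!)^2\le1.$$

By exchangeability, $\mathbb E\lambda\le C\gamma$.

*Step 4: passage to the circle.* Condition on the first $N$ regressors and on the position $x$ of the last block. Let $\bar\lambda(x)$ be the conditional mean of $\lambda$. The vector $Q\varphi=\sum_lc_lF(x_l)E^\circ(x_l)$ is conditionally Gaussian. Its squared norm has mean

$$\Phi(x)=\sum_lc_l^2\|F(x_l)\|_F^2$$

and second moment at most $2\Phi(x)^2$. Use (12), the bounds $(1-\lambda)^2\ge1-2\lambda$ and $\lambda^2\le\lambda$, and the Cauchy–Schwarz inequality. They show that the conditional mean of $\|Q'\varphi\|^2$ is at least $a(x)\Phi(x)$, where $a=(1-3\bar\lambda^{1/2})_+$.

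Define a measure $\nu'$ by $\int\psi\,d\nu'=\int a(x)\sum_lc_l^2\psi(x_l)\,d\nu(x)$, and put $\alpha=\min(1,d\nu'/d\nu)$. Then

$$\mathbb E\int\alpha\|F\|_F^2\,d\nu\le\mathbb E\|Q'\varphi\|^2.$$

The logarithmic derivative of the density of $\nu$ is at most $2/s$ in modulus. A shift by at most $2\pi J/T$ thus changes that density by at most $4\pi/N$ in $L^1$. Hence $\delta=\int(1-\alpha)\,d\nu$ satisfies

$$\mathbb E\delta\le3(\mathbb E\lambda)^{1/2}+4\pi/N\le C\gamma^{1/2}.$$

Since $\delta\le1$, Step 1 and the Cauchy–Schwarz inequality give $\mathbb E[\delta\log H]\le CJ\gamma^{1/4}$. Lemma 2 now yields

$$0\le\frac18\,\mathbb E\int\min(1,\|F-I\|_F^2)\,d\nu\le\mathbb E\|Q'\varphi\|^2-p+CpJ\gamma^{1/4}. \tag{13}$$

Together with (11), this proves the bound for $F$.

*Step 5: normalization.* Apply (13) with $N-1$ in place of $N$. It gives

$$\mathbb E\,\mathrm{tr}X\ge\mathbb E\|Q\varphi_N\|^2\ge p-CpJ\gamma^{1/4}.$$

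By (10), the matrix $X_0=WSW^*/N$ satisfies $X\preceq X_0$, $\mathbb E\,\mathrm{tr}X_0\le p+p/N$ and $\mathbb E\|X_0-I\|_F\le2p/\sqrt N$. The bound for $X$ follows from $\|X_0-X\|_F\le\mathrm{tr}(X_0-X)$. ∎

### C. Proof of Theorem 1

*Parameters.* Put

$$\Lambda=\Big\lceil\Lambda_0\,\frac{p\tau\log(2\kappa n)}{\beta\varepsilon}\Big\rceil,\qquad J=\Lambda^2,\qquad N'=\Lambda^{13},$$

where $\Lambda_0$ is a large absolute constant. Take for $N$ a fixed power of $\Lambda$, large enough that the bound of Lemma 3 is at most $\Lambda^{-27}$. The total number $m$ of frequencies is then bounded by a fixed power of $\Lambda$.

Set $R=nm^2$ and $T=nm^4$. Lemma 1 applies with $K=2n$, because the density of $\nu$ is at most $2/s$. For large $\Lambda_0$, the probability (8) is below $0.02$ and the conditions of Lemma 3 on $J$ and $T$ hold.

*Reference cells.* Let $\mathcal T$ be the set of lags of $W$, so that $0\in\mathcal T$ and $|\mathcal T|\le\tau$. Let $\mathbf e_j$ be the $j$th unit vector and put $\chi(a)=(\sin(a/2)/(a/2))^2$. In Step 1 of the estimator, $x$ is uniform and independent of $\Delta$. Parseval's identity gives

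$$\mu_j(k_0):=\frac{\mathbb E\big[(W(x)^*W(x+\Delta))_{jj}\,e^{-\mathrm ik_0\Delta}\big]}{w_j^2}=\sum_{k\in\mathcal T}\frac{\|W_k\mathbf e_j\|^2}{w_j^2}\,\chi\Big(\frac{k-k_0}h\Big).$$

The weights in this sum add up to one. The function $\chi$ is nonnegative, exceeds $0.9$ on $[-1,1]$, and is at most $4/a^2$. This has two consequences.

- By A3, a cell that contains a positive lag of $W$ has $\max_j\mu_j(k_0)\ge0.9\beta^2$.
- If $k_0$ is farther than $4h/\beta$ from $\mathcal T$, then $\max_j\mu_j(k_0)<\beta^2/4$.

Run the selection with $\mu_j$ in place of $\hat\mu_j$, and call the retained cells the *reference cells*. At each level they cover $\mathcal T$, and there are at most $9\tau/\beta$ of them. They depend only on $W$ and $\vartheta$. Thus Lemma 3 applies to their unions, conditionally on $\vartheta$.

Over all levels and channels, at most $\Lambda$ of the numbers $\mu_j(k_0)$ reach $\beta^2/4$. With probability $1-C/\Lambda$, the threshold $\vartheta$ is farther than $\Lambda^{-4}$ from these numbers and from $\beta^2/4$. It is then farther than $\Lambda^{-4}$ from every $\mu_j(k_0)$.

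*Accuracy of the trials.* Run all trials with the reference cells. There are at most $\Lambda^{14}$ trials. Given $\omega$, each evaluation frequency is independent of the regressors and has density at most $C$ with respect to $\nu$.

By Lemma 3 and Markov's inequality, the following holds with probability $1-C/\Lambda$. In every trial, $X$ and the required values of $F$ are within $\Lambda^{-6}/10$ of $I$. Since $\|W(z)\mathbf e_j\|\le\sqrt\tau\,w_j$ on the closed disc, (9) shows that each required ideal entry $\hat K(z,z')_{ij}$ is within $\Lambda^{-5}w_iw_j$ of $(W(z)^*W(z'))_{ij}$.

By Lemma 1(a) and Lemma 1(b) with $d=J$, the actual and ideal regressors differ by at most $(\kappa T)^{Cp}2^{-J}$. For both versions,

$$\kappa^{-2}I\preceq S\preceq(\kappa T)^CI,\qquad I\preceq Z_z^*Z_z\preceq(n+1)I.$$

All factors in (7) are thus bounded by $(\kappa T)^C$. The identity $S_1^{-1}-S_2^{-1}=S_1^{-1}(S_2-S_1)S_2^{-1}$, applied to $S$ and to $\Gamma(z_0,z_0)$, shows that the two versions of $\hat K$ differ by at most $(\kappa T)^{Cp}2^{-J}$. This is below $\Lambda^{-5}w_iw_j$, because $w_j\ge1/\kappa$.

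The entries $(W(z)^*W(z'))_{ij}$ are bounded by $\tau w_iw_j$. By Hoeffding's inequality, each of the at most $C\Lambda^2$ averages formed from them is within $\Lambda^{-5}w_iw_j$ of its mean, except with probability $Ce^{-c\Lambda}$. Altogether, with probability at least $0.9$, every computed average is within $3\Lambda^{-5}w_iw_j$ of its target and the threshold has the margin found above.

*Recovery.* On this event, $|\hat\mu_j-\mu_j|\le\Lambda^{-4}$. By induction over the levels, the estimator retains exactly the reference cells.

The target of $\Omega_k$ is $W_0^\top W_k$. For an output $i$, (4) gives $W_0\mathbf e_i=\mathbf e_i/\sigma_i$, and A3 gives $\sigma_iw_i\le1/\beta$. Therefore

$$|\sigma_i\Omega_{k,ij}-\theta_{k,ij}/\sigma_i|\le3\Lambda^{-4}w_j,\qquad|\sigma_i^2\Omega_{0,ii}-1|\le3\Lambda^{-3},\qquad|\hat w_j^2/w_j^2-1|\le3\Lambda^{-5}.$$

The number $|\theta_{k,ij}|/\sigma_i$ is either zero or lies in $[\beta w_j,w_j]$. Step 3 of the estimator thus selects exactly the nonzero entries. Its error on each is at most $C\Lambda^{-3}\sigma_iw_j\le\varepsilon\sigma_iw_j$.

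*Cost.* With $\Psi=[\varphi_1\cdots\varphi_N]$, we have

$$S^{-1}=\kappa^2\big(I-\Psi(\kappa^{-2}I+\Psi^*\Psi)^{-1}\Psi^*\big).$$

Evaluating (7) therefore needs only matrices of size $N$ or $p$ and the products $Z_z^*Z_{z'}=\sum_{k\in M}(\bar zz')^kI$. Each such product consists of at most $\Lambda$ geometric sums, and each sum takes $O(\log n)$ operations. The total cost is polynomial in $\Lambda$. ∎

### D. Proof of Theorem 2

We use Bernstein's inequality [21]. For independent centered variables $X_i$ of subexponential norm at most one,

$$\mathbb P\Big(\Big|\sum_i\alpha_iX_i\Big|>t\Big)\le C\exp\big(-c\min(t^2/\|\alpha\|_2^2,\ t/\|\alpha\|_\infty)\big).$$

*Design.* Let $L=\lceil L_0\log(2\kappa n/\varepsilon)\rceil$, where $L_0$ is a large absolute constant. Put $d=L^2$ and $J=d^5$. There are $L^4\lceil\varepsilon^{-2}\rceil$ trials, each with $1+(L+1)L^6$ blocks, so $m=O(L^{21}\varepsilon^{-2})$. Set

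$$R=nm^2,\qquad r=1-\frac1{nm^6},\qquad T=nm^{10},\qquad\mathcal S(\Delta)=\frac{1+re^{\mathrm i\Delta}}{1-re^{\mathrm i\Delta}}.$$

The mean $\|\mathcal S\|_1$ of $|\mathcal S|$ on the circle lies between $1$ and $C\log(2/(1-r))\le L$.

A trial has one block at a uniform position $x$. Its other blocks are at positions $x-\Delta$, with independent offsets of density $|\mathcal S|/\|\mathcal S\|_1$. Lemma 1 applies with $K=2nm^6$, and the probability (8) is below $0.02$.

*Separating input and noise.* Write $V=(Y,U)^\top$ and $G=B/A$. The second row of $W$ is constant, so it produces no transient. By Lemma 1, $U(x_l)=E_2^\circ(x_l)$ and

$$Y(x_l)=G(x_l)U(x_l)+\frac\sigma{A(x_l)}E_1^\circ(x_l)+f_1(x_l).$$

Let $\pi_1,\dots,\pi_d$ be a real orthonormal basis of the polynomials of degree below $d$ on $\{0,\dots,J\}$. The Markov brothers' inequality gives $|\pi'|\le(2d^2/J)\max|\pi|$ on $[0,J]$ for any such polynomial. Hence $|\pi|$ is at least half its maximum on at least $J/(8d^2)$ integers. It follows that $\sum_i\pi_i(l)^2\le Cd^2/J$ for every $l$.

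Consider the $2d$ vectors $(\pi_i(l))_l$ and $(\pi_i(l)U(x_l))_l$. Apply Bernstein's inequality to each entry of their Gram matrix, with deviation $1/(4d)$. The matrix is within $1/2$ of $I$ in norm, except with probability $Cd^2e^{-cd}$.

Using only $U$, choose a unit vector $c'$ that annihilates all $2d$ vectors. Choose also the least-norm vector $c''$ with

$$\sum_lc_l''\pi_i(l)=0,\qquad\sum_lc_l''\pi_i(l)U(x_l)=\pi_i(0)\qquad(1\le i\le d).$$

Then $\|c''\|^2\le Cd^2/J\le1$. If the Gram bound fails, set $c''=0$.

By Lemma 1(b) and (c), with $\det W=A/\sigma$, a block at position $x$ yields

$$\hat Y(x):=\sum_lc_l'Y(x_l)=\frac\sigma{A(x)}(g+\delta'),\qquad\hat G(x):=\sum_lc_l''Y(x_l)=G(x)+\frac\sigma{A(x)}(g'+\delta''). \tag{14}$$

Here $g=\sum_lc_l'E_1^\circ(x_l)$ is standard complex Gaussian, and $g'=\sum_lc_l''E_1^\circ(x_l)$ is centered with variance at most one. These pairs are independent across blocks and independent of the positions. With probability $1-C/m$, all Gram bounds hold and all $\|E^\circ(x_l)\|\le m$. In that case

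$$|\delta'|,|\delta''|\le CmJ^2R/T+(\kappa T)^C2^{-d}\le m^{-5}.$$

*The estimator.* Stability makes $\Theta=\log(A/\sigma)$ analytic on the closed disc, and we take it real at the origin. The Schwarz formula, which is Kolmogorov's gain-phase formula here, reads

$$\Theta(re^{\mathrm ix})=\int\mathcal S(\Delta)\log\frac{|A(x-\Delta)|}\sigma\,\frac{d\Delta}{2\pi}.$$

Let $\gamma_0=\mathbb E\log|g|$, a known constant. Divide the offset blocks of a trial into $L+1$ groups of size $L^6$. Let $\hat\Theta_0,\dots,\hat\Theta_L$ be the group averages of

$$\|\mathcal S\|_1\frac{\mathcal S(\Delta)}{|\mathcal S(\Delta)|}\big(\gamma_0-\log|\hat Y(x-\Delta)|\big). \tag{15}$$

Put

$$\hat F=e^{\hat\Theta_0}\sum_{l=0}^L\frac1{l!}\prod_{i=1}^l(\hat\Theta_i-\hat\Theta_0).$$

Divide the trials into $L$ equal batches. Estimate $a_k/\sigma$ by the median of the batch means of $\mathrm{Re}(\hat Fe^{-\mathrm ikx})$. Estimate $b_k/\sigma$ in the same way from $\mathrm{Re}(\hat F\hat G(x)e^{-\mathrm ikx})$. Finally, multiply by $\hat\sigma$, where $\log\hat\sigma$ is the average of $\log|\hat Y(x)|-\gamma_0$ over the trials. These operations have the stated cost.

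*Analysis with $\delta'=\delta''=0$.* Condition on $x$ and write $\Theta$ for $\Theta(re^{\mathrm ix})$. By A2, $|\log|A/\sigma||\le\log\kappa$. The terms (15) therefore have mean $\Theta$ and subexponential norm at most $CL^2$. The $\hat\Theta_i$ are independent, have mean $\Theta$ and variance at most one, and are each within $1/2$ of $\Theta$ except with probability $Ce^{-cL^2}$.

Condition also on $\hat\Theta_0$, and suppose that $|\hat\Theta_0-\Theta|\le1$. The $l$th product in $\hat F$ has mean $(\Theta-\hat\Theta_0)^l$ and second absolute moment at most $2^l$. Hence the variable

$$\tilde F=\hat F\;\mathbf 1\{|\hat\Theta_0-\Theta|\le1\}\;\frac{A(x)}{A(re^{\mathrm ix})}$$

satisfies

$$\mathbb E[\tilde F\mid x]=\frac{A(x)}\sigma\big(1+O(2^{-L})\big),\qquad\mathbb E[|\tilde F|^2\mid x]\le C\frac{|A(x)|^2}{\sigma^2}.$$

Given $x$, it is independent of $\hat G(x)$.

Recall that $w_1=\|A\|_2/\sigma$ and $w_2=(\|B\|_2^2+\sigma^2)^{1/2}/\sigma$. The variable $\tilde Fe^{-\mathrm ikx}$ has mean $a_k/\sigma+O(2^{-L}w_1)$ and second moment at most $Cw_1^2$. The variable $\tilde F\hat G(x)e^{-\mathrm ikx}$ has mean $b_k/\sigma+O(2^{-L}w_2)$ and second moment at most $Cw_2^2$.

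Apply Chebyshev's inequality within the batches and Hoeffding's inequality across them. All medians formed with $\tilde F$ have errors at most $\varepsilon w_1/10$ and $\varepsilon w_2/10$, respectively, except with probability $Cne^{-cL}$.

By Jensen's formula, $\log|A|$ has mean zero on the circle. Thus $\log\hat\sigma$ has mean $\log\sigma$ and variance at most $C\varepsilon^2/L^2$. Its error is at most $\varepsilon/10$, except with probability $C/L^2$.

*Removing the idealization.* With probability $1-C/m$, the following bounds hold in all trials and blocks:

$$|g|\ge1/m,\quad|g'|\le m,\quad|A(x)|\le m\|A\|_2,\quad|B(x)|\le m\|B\|_2,\quad|\hat\Theta_i-\Theta|\le1/2.$$

Restoring $\delta'$ in (14) then changes each logarithm by at most $2m^{-4}$. It changes $\hat F$ by at most $CLm^{-4}|e^\Theta|$. By Lemma 1(c), $A(x)/A(re^{\mathrm ix})=1+O(m^{-4})$.

Including $\delta''$, each actual summand differs from its version with $\tilde F$ by at most $CLm^{-3}w_1$ or $CLm^{-3}w_2$. Means and medians change by no more than this. For large $L_0$, the failure probabilities add up to less than $0.1$. Multiplication by $\hat\sigma$ gives (5), since $|a_k|\le\sigma w_1$ and $|b_k|\le\sigma w_2$. ∎

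### E. Proof of Proposition 1

Compare $A=1$ with $A=1+3\varepsilon z$, where in both cases $B=0$, $\sigma=1$ and the system is stationary. Both systems satisfy A2 with $\kappa=2$. The record has covariance $I$ under the first. Under the second, its covariance lies between $(1+3\varepsilon)^{-2}I$ and $(1-3\varepsilon)^{-2}I$.

Condition on the functionals and orthonormalize them. The measurements are then centered Gaussian vectors of dimension at most $m$, and their covariances obey the same bounds. The Kullback–Leibler divergence between the two laws is at most $Cm\varepsilon^2$.

The intervals that (5) allows for $\hat a_1$ under the two systems are disjoint. The two laws, including the random choice of functionals, must therefore have total variation distance at least $0.8$. Pinsker's inequality gives $m\ge c\varepsilon^{-2}$. ∎
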